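\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\co}{co}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rin}{\rho_{\rm in}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Performance Limits for Quantum Feedback Control over All Detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How well feedback can control an open quantum system depends on how its output field is measured. We characterize the best performance over all measurements, including collective ones that use a quantum memory. The setting is an $n$-level Markovian system on a finite horizon, with a pure initial state, bounded drives, fully accessible outputs, and costs that are expectations of observables. The optimum for detectors with memory dimension $r$ equals the best bound certified by a convex polynomial that obeys a first-order Hamilton-Jacobi inequality on the states of rank at most $r$. For polynomial data this gives a convergent sum-of-squares hierarchy. Memory dimension $n-1$ always suffices, and for every $n\geq3$ there is a problem for which $n-2$ does not. For a qubit, no detector improves on photon counting with adaptive local oscillators. Certificates that are affine in the state give exactly the optimum for coherent feedback through operator-valued drives. For keeping a resonantly driven, decaying qubit excited, we find an optimal detector and controller explicitly and prove that homodyne detection falls short.
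\end{abstract}

\begin{IEEEkeywords}
Quantum Feedback, Adaptive Measurement, Quantum Memory, Convex Duality
\end{IEEEkeywords}

\section{Introduction}
The designer of a quantum feedback loop chooses a detector as well as a control law \cite{wm}. Holtorf, Sch\"afer, Arnold, Rackauckas, and Edelman \cite{source} showed how to bound the performance of all control laws for a fixed detector by sum-of-squares programming, and proved convergence when the value function is smooth. For a decaying qubit, their bounds show that homodyne detection beats direct photon counting. A limit certified for one detector may thus be broken by another; see also \cite{huang}. This raises the question of which limits hold for every detector, and which detectors reach them. The candidates include receivers that store the emitted field and later measure it collectively.

Wiseman and Doherty \cite{wd} found the best diffusive Markovian measurement for stationary linear-quadratic-Gaussian problems. For general systems, closed-form fidelity bounds are known \cite{ky,omg}, without a general attainability statement. Advantages of coherent over measurement-based feedback have been established in particular models \cite{hm,jww}. We know of no earlier characterization of the optimum over all detectors for general finite-dimensional systems.

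We give such a characterization for $n$-level systems with a pure initial state, bounded drives, fully accessible outputs, and costs that are expectations of observables. A detector has memory $r$ if it compresses its quantum register to dimension $r$ at arbitrarily short intervals. We prove the following.
\begin{itemize}
\item The optimum with memory $r$ is the value of a convex program, in which $r$ enters only as the rank of the states on which an inequality is imposed (Theorem~\ref{thm:dual}). The value function need not be smooth.
\item Memory $n-1$ is as good as unlimited memory, and this number cannot be lowered in general (Theorem~\ref{thm:memory}).
\item For a qubit, photon counting with adaptive local oscillators comes arbitrarily close to the optimum over all detectors (Theorem~\ref{thm:qubit}).
\item Restricting the program to functions affine in the state gives exactly the optimum for coherent controllers with operator-valued drives (Theorem~\ref{thm:coh}).
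\end{itemize}

The starting point is that a controller which collects the whole output holds a purification of the system, and can steer it into any ensemble \cite{hjw}. Wiseman and Vaccaro \cite{wv} used this to characterize stationary ensembles. Here it turns the choice of a detector into the choice of a martingale. Optimization over martingales leads to convexity constraints, as in games with incomplete information \cite{cr}, and our duality proof adapts the smoothing of subsolutions \cite{fv,krylov}.

The results on detectors have precursors in state discrimination, where the receiver does not act back on the source. There, a memory as large as the signal space suffices \cite{bcz}, two-dimensional signal spaces can be measured sequentially with no quantum memory \cite{nu,croke}, and adaptive displacement with counting implements binary projective measurements \cite{dolinar,tsl}. Our qubit construction uses the two-state jumping schemes of \cite{dolinar,wt,kw} as its elementary step.

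Section~\ref{sec:not} fixes notation and Section~\ref{sec:model} defines the control problem. Section~\ref{sec:dual} proves the duality theorem, and Section~\ref{sec:det} determines the detectors needed for optimality. Section~\ref{sec:ext} treats coherent feedback and losses. Section~\ref{sec:ex} returns to the qubit of \cite{source}, and Section~\ref{sec:con} concludes.

\section{Notation}\label{sec:not}
\textbf{Linear algebra} -- Adjoints carry a star, $\preceq$ is the semidefinite order, and $\|\cdot\|$, $\|\cdot\|_1$ are the operator and trace norms. The set of $n\times n$ density matrices, $n\geq2$, is $D$, and $D_r$ consists of those of rank at most $r$. Interiors and derivatives refer to the affine hull of $D$, so $\partial D=D_{n-1}$. With $\mathcal P_r$ the set of orthogonal projectors of rank $n-r$, put
\[
\delta_r(\rho)=\min_{P\in\mathcal P_r}\tr(P\rho).
\]
This is the sum of the $n-r$ smallest eigenvalues. Every $\rho\in D$ is within $2\delta_r(\rho)$ of $D_r$ in trace norm.

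\textbf{Convexity} -- For a bounded lower semicontinuous $f$ on $D$, the convex envelope $\co f(\rho)$ is the minimum of $\sum_ap_af(\rho_a)$ over finite ensembles $\rho=\sum_ap_a\rho_a$. It is again lower semicontinuous. If $f$ is convex and $f(\sum_a p_a\rho_a)=\sum_a p_af(\rho_a)$ with all $p_a>0$, then $f$ is affine on the convex hull of the $\rho_a$.

\textbf{Polynomials} -- For a finite set of polynomials $\mathcal S=\{q_i\}$, the cone $Q_d[\mathcal S]$ consists of all $s_0+\sum_is_iq_i$ with sums of squares $s_i$ and all terms of degree at most $d$. The set $\mathcal S$ is Archimedean if some $Q_d[\mathcal S]$ contains $R-|x|^2$ for some $R$. In that case, every polynomial that is positive on $\{x: q_i(x)\geq0\ \forall i\}$ lies in some $Q_d[\mathcal S]$ \cite{putinar}.

The letter $K$ denotes constants that depend only on the problem data, unless stated otherwise.

\section{Feedback with an arbitrary detector}\label{sec:model}
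The system, or plant, has the Lindbladian
\[
\mathcal L(u)\rho=-i[H(u),\rho]+\sum_{l=1}^L\Big(\sigma_l\rho\sigma_l^*-\tfrac12\{\sigma_l^*\sigma_l,\rho\}\Big)
\]
with arbitrary jump operators $\sigma_l$. We minimize
\begin{equation}\label{eq:cost}
\E\Big[\int_0^T\ell(\rho_t,u_t)\,\dd t+m(\rho_T)\Big],
\end{equation}
where $\rho_t$ is the plant state conditioned on the classical record. The following assumptions hold throughout.

\begin{assumption}\label{a:data}
The drive $u$ ranges over a nonempty compact set $U$, and $H$ is continuous. The costs are
\[
\ell(\rho,u)=\tr(C(u)\rho),\qquad m(\rho)=\min_{M\in\mathcal M}\tr(M\rho),
\]
where $C$ is continuous and Hermitian, and $\mathcal M$ is a nonempty compact set of Hermitian matrices.
\end{assumption}

\begin{assumption}\label{a:access}
The initial state $\rin$ is pure and the input fields are in the vacuum. The controller receives all $L$ outputs and acts on the plant only through $u$.
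\end{assumption}

A single $M$ gives a linear terminal cost such as infidelity. Several $M$ model a final correction chosen from the record, and cover every concave polynomial $m$. We put $\Gamma=T\max_U\|C\|+\max_{\mathcal M}\|M\|$ and
\[
\Phi_h^u=e^{h\mathcal L(u)},\qquad c_h^u(\rho)=\int_0^h\ell(\Phi^u_s\rho,u)\,\dd s .
\]
Under a constant drive $u$ for a time $h$, the plant emits a segment of field. This is described by an isometry $Z^u_h:\mathbb C^n\to\mathbb C^n\otimes\mathcal H_h$, and tracing out the field space $\mathcal H_h$ gives $\Phi^u_h$ \cite{hp}.

\begin{definition}
A \emph{measurement-based controller} has a grid $0=t_0<\dots<t_N=T$, a classical record, and a quantum register. At $t_j$ it applies any instrument with countably many outcomes to the register and the newly emitted field. The quantum output is the new register. It then selects a drive for $[t_j,t_{j+1})$. Both choices may depend on the record.

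It has \emph{memory $r$ and latency $\tau$} if the new register has dimension at most $r$ at fixed grid times, called checkpoints, which include $0$ and $T$ and are at most $\tau$ apart.
\end{definition}

Let $J_{\rm mb}$ be the infimum of \eqref{eq:cost} over all such controllers, and $J_{r,\tau}$ the infimum with memory $r$ and latency $\tau$. Define
\[
J_r=\sup_{\tau>0}J_{r,\tau},\qquad 1\leq r\leq n.
\]
Classical memory is never restricted. Corollary~\ref{cor:cont} will show that controllers working in continuous time do no better.

A \emph{plan} from $(t,\rho)$ consists of a grid $t=t_0<\dots<t_N=T$ with steps $h_j=t_{j+1}-t_j$, a filtration $(\mathcal F_j)$ generated by countable partitions, and adapted variables $\rho_{t_j}\in D$, $u_j\in U$ with
\begin{equation}\label{eq:plan}
\E[\rho_{t_0}]=\rho,\qquad \E[\rho_{t_{j+1}}\mid\mathcal F_j]=\Phi^{u_j}_{h_j}\rho_{t_j}.
\end{equation}
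Between grid times the state follows $\Phi^{u_j}$. The cost of the plan is \eqref{eq:cost}, integrated from $t$.

\begin{lemma}\label{lem:steer}
Let plant and register start at time $t$ in a pure joint state with plant marginal $\rho$. Every controller gives a plan from $(t,\rho)$ of no greater cost, in which the rank of $\rho_{t_j}$ is at most the register dimension at $t_j$. Conversely, every plan is realized by a controller whose register dimension at $t_j$ is the largest rank taken by $\rho_{t_j}$.
\end{lemma}
\begin{proof}
Decompose each instrument into Kraus operators and add the Kraus index to the record, without using it for control. The expected stage cost is unchanged, and the expected terminal cost does not increase because $m$ is concave. Operations on the register and field do not change the averaged plant state, which gives \eqref{eq:plan}. The conditional joint states are now pure, which gives the rank bound.

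For the converse we use the steering argument of \cite{hjw}. Suppose the joint state is pure with marginal $\sum_ap_a\rho_a$. Let $\Psi_a$ be a minimal purification of $\rho_a$. Then $\sum_a\sqrt{p_a}\,\Psi_a\otimes e_a$, with orthonormal $e_a$, purifies the same marginal. The controller can reach it by an isometry on its side and then read $a$. The instrument is completed arbitrarily off the support of the state. Repeat this at each grid time.
\end{proof}

Let $V(t,\rho)$ be the infimal cost of plans from $(t,\rho)$, so that $J_{\rm mb}=V(0,\rin)$. On a fixed grid $\pi$, backward induction gives the optimal cost as $V_0^\pi(\rho)$, where
\begin{equation}\label{eq:bellman}
V^\pi_N=\co m,\quad V^\pi_j=\co\min_{u\in U}\big(c^u_{h_j}+V^\pi_{j+1}\circ\Phi^u_{h_j}\big).
\end{equation}
All these functions are lower semicontinuous, and the optimum is attained with finitely many outcomes. Refining the grid cannot increase it, since a plan may do nothing at a grid time.

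\begin{lemma}\label{lem:V}
The function $V$ is convex in $\rho$, satisfies $V(T,\cdot)\leq m$, and obeys
\begin{gather}
V(t,\rho)\leq c^u_h(\rho)+V(t+h,\Phi^u_h\rho),\label{eq:sub}\\
|V(t,\rho)-V(t',\rho')|\leq2\Gamma\|\rho-\rho'\|_1^{1/2}+K|t-t'|^{1/2}.\label{eq:holder}
\end{gather}
\end{lemma}
\begin{proof}
Any two grids have a common refinement, so $V$ inherits convexity from \eqref{eq:bellman}. Also $V(T,\cdot)=\co m$. Prefixing a plan with one step gives \eqref{eq:sub}.

The states $\rho,\rho'$ have purifications with $\|\Psi-\Psi'\|^2\leq\|\rho-\rho'\|_1$, by the inequality $\tr(\sqrt\rho-\sqrt{\rho'})^2\leq\|\rho-\rho'\|_1$ \cite{ps}. Realize a plan from $\rho$ by a controller started in $\Psi$, and freeze the minimizing $M$ as a function of the record. The cost is then a quadratic form of norm at most $\Gamma$ in the initial vector. Starting the same controller in $\Psi'$ changes it by at most $2\Gamma\|\Psi-\Psi'\|$. This proves \eqref{eq:holder} for $t=t'$.

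Now \eqref{eq:sub} gives $V(t,\rho)\leq V(t+h,\rho)+K\sqrt h$. For the reverse bound, take a plan from $(t,\rho)$ and add the grid time $T-h$. The conditional mean of $\rho_T$ at that time is within $Kh$ of $\rho_{T-h}$. Since $\co m$ is convex and H\"older,
\[
\E[m(\rho_T)]\geq\E[\co m(\rho_{T-h})]-K\sqrt h .
\]
End the plan at $T-h$ with an ensemble attaining $\co m$, and shift it by $h$. The result is a plan from $(t+h,\rho)$ that costs at most $K\sqrt h$ more.
\end{proof}

\section{An exact convex bounding approach}\label{sec:dual}
The generator of a quantum filter contains diffusion and jump terms that depend on the detector. On a convex function these terms are nonnegative. We therefore keep only
\[
\mathcal A_0w(t,\rho,u)=\partial_tw(t,\rho)+\langle\nabla_\rho w(t,\rho),\mathcal L(u)\rho\rangle
\]
and consider, over polynomials $w(t,\rho)$, the program
\begin{align}
\sup_w\quad&w(0,\rin)\tag{P$_r$}\label{P}\\
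\text{s.t.}\quad&\mathcal A_0w+\ell\geq0\ \text{ on }[0,T]\times D_r\times U,\notag\\
&w(T,\cdot)\leq m\ \text{ on }D,\notag\\
&w(t,\cdot)\text{ is convex on }D\text{ for }t\in[0,T].\notag
\end{align}

Call a pair $(\rho_t,u_t)$ \emph{consistent} if $\rho_t\in D$ is adapted and c\`adl\`ag, $u_t\in U$ is progressively measurable, $\rho_0=\rin$, and
\[
\rho_t-\int_0^t\mathcal L(u_s)\rho_s\,\dd s\quad\text{is a martingale.}
\]
Plans from $(0,\rin)$ are consistent. So are the solutions of the homodyne and counting filters, adaptive or not \cite{wm}.

\begin{lemma}\label{lem:sound}
Let $w$ be feasible for \eqref{P}. Then $w(0,\rin)\leq J_r$, and every consistent process with values in $D_r$ costs at least $w(0,\rin)$.
\end{lemma}
\begin{proof}
Apply It\^o's formula to $w(t,\rho_t)$ for a consistent process. The stochastic integral has mean zero, because its integrand and the driving martingale are bounded. The second-order and jump corrections are nonnegative. Hence the cost is at least
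\begin{equation}\label{eq:verify}
w(0,\rin)+\E\int_0^T(\mathcal A_0w+\ell)(t,\rho_t,u_t)\,\dd t .
\end{equation}
This proves the second claim.

For the first, let $K$ depend on $w$. Lipschitz continuity in $\rho$ gives $\mathcal A_0w+\ell\geq-K\delta_r(\rho)$ on all of $D$. Take the plan that Lemma~\ref{lem:steer} assigns to a controller with memory $r$ and latency $\tau$. Given $t$, let $s$ be the last checkpoint up to $t$, and choose $P\in\mathcal P_r$ as a function of $\rho_s$ with $P\rho_s=0$. By the martingale property,
\[
\E[\delta_r(\rho_t)]\leq\E[\tr(P\rho_t)]\leq K\tau .
\]
So \eqref{eq:verify} gives $J_{r,\tau}\geq w(0,\rin)-K\tau$. Let $\tau\to0$.
\end{proof}

We next construct certificates for unlimited memory.

\begin{lemma}\label{lem:smooth}
The function $V$ is a uniform limit on $[0,T]\times D$ of polynomials $w$ with
\[
\mathcal A_0w+\ell>0,\qquad w(T,\cdot)<m,\qquad\nabla^2_\rho w\succ0
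\]
for all $t\in[0,T]$, $\rho\in D$, and $u\in U$.
\end{lemma}
\begin{proof}
Fix a smooth probability density $\varphi$ with compact support in $(0,T)\times\{z\in D:z\succ I/2n\}$. For $0<\epsilon<1$ write $t'=(1-\epsilon)t+\epsilon s$ and $\rho'=(1-\epsilon)\rho+\epsilon z$, and put
\[
w_\epsilon(t,\rho)=\int V(t',\rho')\,\varphi(s,z)\,\dd s\,\dd z .
\]
This convolution is smooth near $[0,T]\times D$ and convex in $\rho$. By \eqref{eq:holder}, $|w_\epsilon-V|\leq K\sqrt\epsilon$.

Every point of $D^\epsilon=\{\rho\in D:\rho\succeq\epsilon I/4n\}$ is the center of a trace-norm ball of radius $\epsilon/4n$ in $D$. On that ball $V(t,\cdot)$ varies by at most $K\sqrt\epsilon$. This bounds its subgradients, so $V(t,\cdot)$ is $K\epsilon^{-1/2}$-Lipschitz on $D^\epsilon$.

Put $h'=(1-\epsilon)h$. For small $h$, the points $\rho'+h'\mathcal L(u)\rho$ and $\Phi^u_{h'}\rho'$ lie in $D^\epsilon$ and are at most $K(\epsilon h+h^2)$ apart. By \eqref{eq:sub},
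\begin{multline*}
V(t'+h',\rho'+h'\mathcal L(u)\rho)-V(t',\rho')\\
\geq-c^u_{h'}(\rho')-K\epsilon^{-1/2}(\epsilon h+h^2).
\end{multline*}
Integrate against $\varphi$, divide by $h$, and let $h\to0$. This gives $\mathcal A_0w_\epsilon+\ell\geq-K\sqrt\epsilon$. For a large constant $K'$, the function
\[
w_\epsilon+\epsilon\tr(\rho^2)-K'\sqrt\epsilon\,(1+T-t)
\]
satisfies the three strict inequalities. So does every polynomial close enough to it in $\mathcal C^2$. Let $\epsilon\to0$.
\end{proof}

To pass to finite memory, we charge the controller for the weight of the state outside its $r$ leading eigenvectors.

\begin{theorem}\label{thm:dual}
Under Assumptions~\ref{a:data} and~\ref{a:access}, the value of \eqref{P} equals $J_r$ for each $1\leq r\leq n$. It is approached by polynomials with $\nabla_\rho^2w\succ0$ that satisfy both inequalities strictly.
\end{theorem}
\begin{proof}
For $\mu\geq1$, enlarge the control set to $U\times\mathcal P_r$ and replace $C(u)$ by $C(u)+\mu P$, leaving the dynamics unchanged. Let $J^\mu$ be the value of this problem with unlimited memory. Lemma~\ref{lem:smooth} applies to it. For $\rho\in D_r$ we may take $P$ with $P\rho=0$, so the resulting polynomials are strictly feasible for \eqref{P}. Their objectives approach $J^\mu$. By Lemma~\ref{lem:sound}, $J^\mu\leq J_r\leq\Gamma$. It remains to prove $J_{r,\tau}\leq\sup_\mu J^\mu$ for each $\tau>0$.

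Take a plan with penalized cost at most $J^\mu+1/\mu$. Its unpenalized cost is no larger, and
\[
\E\int_0^T\delta_r(\rho_t)\,\dd t\leq(2\Gamma+1)/\mu .
\]
Split $[0,T]$ into $k=\lceil2T/\tau\rceil$ equal intervals. Inside the $i$th, choose $s_i$ with $\E[\delta_r(\rho_{s_i})]\leq k(2\Gamma+1)/(\mu T)$, and add $s_i$ to the grid. Then
\[
\zeta:=\sum_{i=1}^k\sqrt{\E[\delta_r(\rho_{s_i})]}\leq Kk^{3/2}\mu^{-1/2}.
\]

Realize the plan by Lemma~\ref{lem:steer} and freeze the final choice of $M$. At each $s_i$, insert a projective test of whether the register lies in the span of the at most $r$ leading Schmidt vectors of the planned joint state. If the test passes, store the register in $r$ dimensions and continue. If it fails, discard the register and all later output, and use any fixed drive. The modified controller has memory $r$ and latency $\tau$.

To compare costs, represent the record by orthonormal vectors. The original controller then acts by isometries on one unit vector $\Xi_t$. The $i$th test is a projector $\Pi_i$ with
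\[
\|(I-\Pi_i)\Xi_{s_i}\|^2=\E[\delta_r(\rho_{s_i})].
\]
Let $\Xi'_t$ be the unnormalized vector of the branch that has passed all tests up to $t$. Since $\|\Pi_i\Xi'-\Xi\|\leq\|\Xi'-\Xi\|+\|(I-\Pi_i)\Xi\|$, we have $\|\Xi_t'-\Xi_t\|\leq\zeta$ for all $t$. The cost accrued on this branch is therefore within $2\Gamma\zeta$ of the original cost. The failure probability is at most $2\zeta$, which adds at most $2\Gamma\zeta$. Thus $J_{r,\tau}\leq J^\mu+1/\mu+4\Gamma\zeta$. Let $\mu\to\infty$ with $\tau$ fixed.
\end{proof}

Together with Lemma~\ref{lem:sound}, this shows that the time grid is no restriction.

\begin{corollary}\label{cor:cont}
Every consistent process with values in $D_r$ costs at least $J_r$. In particular, every consistent process costs at least $J_{\rm mb}$, and every efficient homodyne or counting scheme costs at least $J_1$.
\end{corollary}

The bounds can be computed in the manner of \cite{source}. Parametrize $D_r$ by $\rho=XX^*$ with $X\in\mathbb C^{n\times r}$, and let $Y$ be a traceless Hermitian variable. Put $\mathcal S_r=\{\pm(1-\tr XX^*)\}$, $\mathcal Y=\{\pm(1-\tr Y^2)\}$, and $\mathcal T=\{t(T-t)\}$.

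\begin{corollary}\label{cor:sos}
Suppose also that $H$, $C$, and $m$ are polynomials and that $U$ is defined by an Archimedean set $\mathcal U$. Let $J_r^{(d)}$ be the supremum of $w(0,\rin)$ over polynomials of degree at most $d$ with
\begin{align*}
(\mathcal A_0w+\ell)(t,XX^*,u)&\in Q_d[\mathcal T\cup\mathcal S_r\cup\mathcal U],\\
m(XX^*)-w(T,XX^*)&\in Q_d[\mathcal S_n],\\
\langle Y,\nabla_\rho^2w(t,XX^*)Y\rangle&\in Q_d[\mathcal T\cup\mathcal S_n\cup\mathcal Y].
\end{align*}
These are semidefinite programs, and $J_r^{(d)}\uparrow J_r$.
\end{corollary}
\begin{proof}
The feasible sets increase with $d$ and lie in that of \eqref{P}. The three constraint sets are Archimedean, being unions of Archimedean sets in separate variables. By Putinar's theorem, each strictly feasible polynomial from Theorem~\ref{thm:dual} is feasible for large $d$.
\end{proof}

\section{Optimal detectors}\label{sec:det}
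\subsection{The required quantum memory}
Lemma~\ref{lem:steer} shows that memory $n$ suffices. Exactly one further dimension can be saved in general.

\begin{theorem}\label{thm:memory}
Under Assumptions~\ref{a:data} and~\ref{a:access}, $J_{n-1}=J_{\rm mb}$. On every grid, some optimal controller has register dimension at most $n-1$ at all grid times. For every $n\geq3$ there is a problem, whose only actuation is a final correction, with $J_{n-2}>J_{n-1}=0$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Call a convex function $f$ on $D$ a \emph{roof} if each $\rho$ has a finite ensemble of singular states with $f(\rho)=\sum_ap_af(\rho_a)$. We claim that if $f$ is a roof, then so is $f\circ\Phi$ for $\Phi=\Phi^u_h$.

Given $\rho$, take such an ensemble for $\Phi\rho$, with positive weights, and let $S$ be its convex hull. Then $f\circ\Phi$ is affine on the compact convex set $S'=D\cap\Phi^{-1}(S)$, which contains $\rho$. An extreme point of $S'$ in the interior of $D$ would be extreme in $\Phi^{-1}(S)$. Its image would be a vertex of $S$, hence singular. This is impossible, because $\Phi$ is invertible and maps $D$ into $D$, so it maps interior points to interior points. Thus all extreme points of $S'$ are singular. Writing $\rho$ as a convex combination of them proves the claim.

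Since $m$ is concave, $\co m$ is attained on pure ensembles and is a roof. Suppose $V^\pi_{j+1}$ is a roof. Then so is each $f_u=c^u_{h_j}+V^\pi_{j+1}\circ\Phi^u_{h_j}$. By \eqref{eq:bellman}, $V^\pi_j(\rho)=\sum_ap_af_{u_a}(\rho_a)$ for some ensemble and drives. Splitting each $\rho_a$ further while keeping $u_a$, we may take all $\rho_a$ singular. Then
\[
V^\pi_j(\rho)=\sum_ap_af_{u_a}(\rho_a)\geq\sum_ap_aV_j^\pi(\rho_a)\geq V_j^\pi(\rho),
\]
so $V^\pi_j$ is a roof. These ensembles form a finite optimal plan that is singular at every grid time, and Lemma~\ref{lem:steer} realizes it. Refining grids gives $J_{n-1,\tau}=J_{\rm mb}$ for all $\tau$.

\emph{Necessity.} Let $H=\mathrm{diag}(1,\dots,n)$, $T=2\pi n$, and $\rin=\psi\psi^*$ with $\psi=n^{-1/2}(1,\dots,1)^*$. Put $\gamma=1/(e^T-1)$ and
\[
\bar\rho=(1+\gamma)I/n-\gamma\psi\psi^*,\qquad\omega=\bar\rho+i[H,\bar\rho].
\]
Then $\tr\omega=1$ and $\omega\succeq(1/n-\gamma(1+2n))I\succ0$. The jump operators $\omega^{1/2}e_je_k^*$, $1\leq j,k\leq n$, give $\mathcal L\rho=-i[H,\rho]+\omega-\rho$ on $D$, and hence
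\begin{equation}\label{eq:flow}
\Phi_s\rho=\bar\rho+e^{-s}e^{-iHs}(\rho-\bar\rho)e^{iHs}.
\end{equation}
Take $\ell=0$ and $m(\rho)=1-\max_j\rho_{jj}$. This is the infidelity to $e_1$ after the best permutation of the levels. By \eqref{eq:flow}, $\Phi_T\rin=I/n$. Steering into the standard basis at time $T$ gives $J_{\rm mb}=0$.

We claim that if $0<s<2\pi/n$, $\rho\in D$, and $\Phi_s\rho$ is diagonal, then $\rho$ has rank at least $n-1$. By \eqref{eq:flow},
\[
R:=e^{-s}e^{-iHs}\rho e^{iHs}=\mathrm{diag}(d_1,\dots,d_n)+aa^*-bb^*,
\]
with real $d_j$, $a=\sqrt\gamma\,\psi$, and $b=e^{-s/2}e^{-iHs}a$. If $d_j=d_k=0$ with $j\neq k$, the corresponding principal minor is $-|a_jb_k-a_kb_j|^2<0$. Since $R\succeq0$, at most one $d_j$ vanishes.

Suppose $\dim\ker R\geq2$. Choose a nonzero $x\in\ker R$ with $a^*x=0$, so that $d_jx_j=b_j(b^*x)$ for all $j$. If $b^*x=0$, then $x$ has at most one nonzero entry, and $a^*x=0$ forces $x=0$. So $b^*x\neq0$, all $d_j$ are nonzero, and
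\[
\sum_j|b_j|^2/d_j=1 .
\]
A nonzero $y\in\ker R$ with $b^*y=0$ gives $\sum_j|a_j|^2/d_j=-1$ in the same way. These identities contradict $|b_j|^2=e^{-s}|a_j|^2$, which proves the claim.

The function $g(\rho)=\sum_{j\neq k}|\rho_{jk}|^2$ is convex, and $g(\rho)\leq1-\sum_j\rho_{jj}^2\leq2m(\rho)$. A controller with memory $n-2$ and latency at most $1/n$ has a checkpoint $T-s$ with $s\in[1/n,2/n]$. By Lemma~\ref{lem:steer} and Jensen's inequality, its cost is at least
\[
\tfrac12\min\{g(\Phi_s\rho):s\in[1/n,2/n],\ \rho\in D_{n-2}\}.
\]
This minimum is positive by the claim and compactness.
\end{proof}

\subsection{Photon counting is optimal for a qubit}
For $n=2$, Theorem~\ref{thm:memory} removes the memory but still allows arbitrary measurements of each field segment. We now replace them by a standard optical receiver.

A \emph{counting controller} adds a local oscillator of amplitude $\beta_l\in\mathbb C$ to output $l$ and counts photons. The drive and the amplitudes are bounded predictable Borel functions of time and the click record. The bound on the amplitudes may depend on the controller. With $\tilde\sigma_l=\sigma_l+\beta_lI$, the counters $\nu^l$ have rates $\lambda_l=\tr(\tilde\sigma_l\rho_{t-}\tilde\sigma_l^*)$, and the filter is \cite{wm}
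\begin{multline}\label{eq:filter}
\dd\rho_t=\mathcal L(u_t)\rho_t\,\dd t\\
+\sum_l\Big(\frac{\tilde\sigma_l\rho_{t-}\tilde\sigma_l^*}{\lambda_l}-\rho_{t-}\Big)(\dd\nu^l_t-\lambda_l\,\dd t).
\end{multline}
It preserves purity. Let $v(t,\rho)$ be the infimal cost of counting controllers started at time $t$ in a pure state $\rho$.

The function $v$ is continuous. Indeed, for a fixed controller and a frozen choice of $M$, the cost is linear in $\rho$ with norm at most $\Gamma$. So $v$ is Lipschitz in $\rho$, and ignoring the output for a time $h$ gives $v(t,\rho)\leq v(t+h,\rho)+Kh$. Purity and the martingale property give
\[
\E[\tr(\rho_T-\rho_{T-h})^2]=2\,\E[1-\tr(\rho_T\rho_{T-h})]\leq Kh .
\]
Truncating and shifting a controller therefore gives $v(t+h,\rho)\leq v(t,\rho)+K\sqrt h$.

Now let $n=2$, so that $D$ is the Bloch ball. Fix a drive $u$ and a time $\bar t\leq T$. For $t\leq\bar t$, the sets
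\[
E_t=\Phi^u_{\bar t-t}(D)
\]
are solid ellipsoids that increase with $t$ to $E_{\bar t}=D$. Pure states $\rho$ correspond to points $z=\Phi^u_{\bar t-t}\rho$ of $\partial E_t$, and we put
\[
f(t,z)=v(t,\rho)-c^u_{\bar t-t}(\rho).
\]
Under a counting controller with constant drive $u$, the process $z_t=\Phi^u_{\bar t-t}\rho_t$ is a martingale. If $z_s$ takes finitely many values, concatenating controllers gives
\begin{equation}\label{eq:dp}
f(t,z)\leq\E[f(s,z_s)],\qquad t\leq s\leq\bar t .
\end{equation}
The next lemma confines this martingale to any prescribed line.

\begin{lemma}\label{lem:chord}
Let $\Lambda$ be a line through $z\in\partial E_t$, and write $\Lambda\cap E_s=[a_s,b_s]$ for $t\leq s\leq\bar t$. If $z=pa_s+(1-p)b_s$ with $p\in[0,1]$, then
\[
f(t,z)\leq pf(s,a_s)+(1-p)f(s,b_s).
\]
\end{lemma}
\begin{proof}
The endpoints are the roots on $\Lambda$ of the quadratic equation $q(s,\cdot)=0$ of $\partial E_s$. They are continuous in time, and smooth where distinct.

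Suppose first that $a_t\neq b_t$. The endpoints then remain distinct. At any time, let $\psi\psi^*$ be the pure state belonging to the occupied endpoint and $\phi\phi^*$ the state belonging to the other. With $\chi$ a unit vector orthogonal to $\phi$, set
\[
\beta_l=-\chi^*\sigma_l\psi\,/\,\chi^*\psi .
\]
For each endpoint these amplitudes are continuous on $[t,s]$, hence bounded. They make $\tilde\sigma_l\psi$ a multiple of $\phi$, so every click exchanges the endpoints.

By \eqref{eq:filter}, the velocity between clicks at the endpoint $a$ is $\xi=-(b-a)\sum_l\lambda_l$. Preservation of purity gives $\partial_tq+\langle\nabla q,\xi\rangle=0$. The velocity $\dot a$ satisfies the same equation. Both are parallel to $\Lambda$, which is transversal to the ellipsoid, so $\xi=\dot a$. The same holds at $b$. By uniqueness for the differential equation between clicks, the process stays on the endpoints. Its law at time $s$ is fixed by its mean $z$, and \eqref{eq:dp} gives the claim.

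If $a_t=b_t$, let $t^*$ be the last time in $[t,s]$ at which the endpoints coincide. Then $z$ is an extreme point of $E_{t^*}$. With $\beta=0$, the martingale property forces $z_{t^*}=z$, so $f(t,z)\leq f(t^*,z)$. If $t^*=s$ we are done. Otherwise apply the first case at $(t',a_{t'})$ and let $t'\downarrow t^*$.
\end{proof}

\begin{theorem}\label{thm:qubit}
Let $n=2$, and let Assumptions~\ref{a:data} and~\ref{a:access} hold. Then $v(0,\rin)=J_1=J_{\rm mb}$.
\end{theorem}
\begin{proof}
Keep $u$ and $\bar t$ fixed. Let $A(z)$ be the minimum of $\sum_ap_av(\bar t,y_a)$ over finite ensembles of pure states $y_a$ with mean $z$. This function is convex. We show that
\begin{equation}\label{eq:goal}
f(t,z)\leq A(z)\quad\text{for }t\leq\bar t,\ z\in\partial E_t .
\end{equation}
Suppose this fails at some point. Let $S$ be the convex hull of a minimizing ensemble for that point, with positive weights. Then $S$ is a polytope with pure vertices, and $A$ is affine on $S$. The function $f-A$ has a positive maximum on the compact set
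\[
\{(t,z):0\leq t\leq\bar t,\ z\in S\cap\partial E_t\}.
\]
Choose a maximizer $(t,z)$ with the largest $t$. Since $f(\bar t,\cdot)=A$ on pure states, $t<\bar t$.

Let $F$ be the face of $S$ that has $z$ in its relative interior. We choose a line $\Lambda$ through $z$ such that $\Lambda\cap E_s\subset F$ for some $s>t$.
\begin{itemize}
\item If $\dim F\geq2$, take a line in the affine hull of $F$ that is tangent to $E_t$ at $z$. Then $\Lambda\cap E_s$ shrinks to $\{z\}$ as $s\downarrow t$.
\item If $\dim F=1$, take the line containing $F$. Its intersection with $D$ is $F$, since the vertices are pure.
\item If $\dim F=0$, take a tangent to $D$ at $z$.
\end{itemize}
By Lemma~\ref{lem:chord} and the affinity of $A$, one of $(s,a_s)$ and $(s,b_s)$ is also a maximizer. This contradicts the choice of $t$ and proves \eqref{eq:goal}.

By the proof of Theorem~\ref{thm:memory}, each grid has a finite optimal plan that is pure at all grid times. Applying \eqref{eq:goal} with $u=u_j$ and $\bar t=t_{j+1}$ gives
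\[
v(t_j,\rho_{t_j})\leq c^{u_j}_{h_j}(\rho_{t_j})+\E[v(t_{j+1},\rho_{t_{j+1}})\mid\mathcal F_j].
\]
Take expectations, sum over $j$, and minimize over grids to get $v(0,\rin)\leq J_{\rm mb}$. Corollary~\ref{cor:cont} gives $J_{\rm mb}\leq J_1\leq v(0,\rin)$.
\end{proof}

\section{Extensions}\label{sec:ext}
\subsection{Coherent feedback}
A \emph{coherent controller} lets the drive be an observable of its register. At each grid time it applies an isometry to the register and the emitted field. It then chooses finitely many orthogonal projectors $P_u$, labeled by $u\in U$ and summing to the identity, and the next step is $\sum_uZ^u_h\otimes P_u$. For $H(u)=H_0+\sum_ku_kH_k$, this replaces the $u_k$ by commuting operators with joint spectrum in $U$. The stage cost is the expectation of $\sum_uC(u)\otimes P_u$, and a final measurement selects $M$. Let $J_{\rm coh}$ be the infimal cost.

For $w(t,\rho)=\tr(W(t)\rho)$, the filter generators used in \cite{source} all reduce to $\mathcal A_0$, and \eqref{P} no longer depends on $r$. These simplest certificates have an exact physical meaning.

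\begin{theorem}\label{thm:coh}
Under Assumptions~\ref{a:data} and~\ref{a:access}, $J_{\rm coh}$ is the supremum of $\tr(W(0)\rin)$ over Hermitian matrix polynomials $W$ with
\begin{equation}\label{eq:lmi}
\dot W+\mathcal L(u)^*W+C(u)\succeq0,\qquad W(T)\preceq M
\end{equation}
for all $t\in[0,T]$, $u\in U$, and $M\in\mathcal M$.
\end{theorem}

The discrete-time step below follows the semidefinite description of quantum query algorithms \cite{bss}, which Yolcu \cite{yolcu} carried over to discrete-time control. The passage to continuous time needs dual bounds that are uniform in the grid.

\begin{proof}
One step splits the plant marginal as $\rho=\sum_u\rho_u$ with $\rho_u\succeq0$. It costs $\sum_uc_h^u(\rho_u)$ and produces the marginal $\sum_u\Phi^u_h\rho_u$. Every finite splitting is available, by the isometry in Lemma~\ref{lem:steer}. Integrating \eqref{eq:lmi} along each $\Phi^u_s\rho_u$ and summing shows that $\tr(W(0)\rin)\leq J_{\rm coh}$.

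For the converse, fix $0<\epsilon<1/2$ and a uniform grid of step $h\leq\epsilon^2$. Let $F(\rho)$ be the optimal cost on this grid when the controller initially holds a purification of $\rho$. The possible triples of input, output, and cost of one step form the convex hull of the compact set
\[
\{(\rho,\Phi^u_h\rho,c^u_h(\rho)):\rho\in D,\ u\in U\}.
\]
The final measurement is described likewise by the pairs $(\rho,\tr M\rho)$. So $F(\rho)$ is a linear minimum over a compact convex set, subject to each output matching the next input. Introduce multipliers $W_j$ for these constraints, apply the minimax theorem, and absorb constants into multiples of $I$. This gives $F(\rho)=\sup\tr(W_0\rho)$ subject to
\begin{equation}\label{eq:disc}
W_j\preceq C^u_h+(\Phi^u_h)^*W_{j+1},\qquad W_N\preceq M
\end{equation}
for all $u$ and $M$, where $\tr(C_h^u\rho)=c^u_h(\rho)$.

Choose an $\epsilon$-optimal solution for $\rho_\epsilon=(1-\epsilon)\rin+\epsilon I/n$. Iterating \eqref{eq:disc} gives $W_j\preceq\Gamma I$. Since $\tr(W_0\rho_\epsilon)\geq-\Gamma-1$ and $\rho_\epsilon\succeq\epsilon I/n$, we get $\|W_0\|\leq K/\epsilon$. For a fixed $u$,
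\[
W_0-\Gamma I\preceq(\Phi^u_{t_j})^*W_j\preceq\Gamma I .
\]
The inverses of $\Phi^u_t$ are bounded on $[0,T]$, so $\|W_j\|\leq K/\epsilon$ for all $j$. The purification argument of Lemma~\ref{lem:V} also applies to $F$. Together with $W_0\preceq\Gamma I$, it gives
\[
\tr(W_0\rin)\geq J_{\rm coh}-K\sqrt\epsilon .
\]

Expanding \eqref{eq:disc} in $h$ yields
\[
\frac{W_{j+1}-W_j}h+\mathcal L(u)^*W_{j+1}+C(u)\succeq-\frac{Kh}\epsilon I .
\]
In particular $W_{j+1}-W_j\succeq-(Kh/\epsilon)I$. The traces telescope, so $\sum_j\|W_{j+1}-W_j\|_1\leq K/\epsilon$.

For a Lipschitz path $W$, let $\eta_W(t)$ be the maximum over $u$ of the norm of the negative part of $\dot W+\mathcal L(u)^*W+C(u)$. For the piecewise linear interpolant, $\eta_W\leq K(\|W_{j+1}-W_j\|_1+h/\epsilon)$ on the $j$th interval. Hence $\int_0^T\eta_W\leq Kh/\epsilon\leq K\epsilon$.

Approximate $\dot W$ in $L^1$ by a polynomial and integrate backward from $W_N$. This gives a polynomial $\tilde W$ with $\|\tilde W(0)-W_0\|\leq\epsilon$ and $\int_0^T\eta_{\tilde W}\leq K\epsilon$. Since $\eta_{\tilde W}$ is continuous, it has a polynomial majorant $q$ with $\int_0^Tq\leq K\epsilon$. Then $\tilde W(t)-(\int_t^Tq)I$ satisfies \eqref{eq:lmi}, with objective at least $J_{\rm coh}-K\sqrt\epsilon$. Let $\epsilon\to0$.
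\end{proof}

Affine functions are convex, so the results combine to
\[
J_{\rm coh}\leq J_{\rm mb}=J_{n-1}\leq\dots\leq J_1 .
\]

\subsection{Losses and mixed initial states}
A controller may discard part of the field, so all lower bounds remain valid for inefficient detection. A mixed initial state is an average of pure states, and revealing which one was prepared can only help. By convexity, $w(0,\rin)$ is then still a lower bound. We make no claim that the bounds are attained in either case, because the controller no longer holds a purification.

\section{Example}\label{sec:ex}
Consider the qubit model of \cite{source}, with excited state $e_1$, initial state $e_2$, and
\[
H(u)=\tfrac\Delta2\sigma_z+\tfrac\Omega2u\sigma_x,\quad\sigma=\kappa e_2e_1^*,\quad U=[-1,1],
\]
where $\Omega,\kappa>0$. At resonance, the task of keeping the qubit excited can be solved exactly.

\begin{proposition}\label{prop:res}
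Let $\Delta=0$, $\ell=1-\rho_{11}$, and $m=0$. Define $\theta$ by $\theta(0)=0$ and $\dot\theta=\Omega-\kappa^2\tan(\theta/2)$. Then
\[
J_{\rm coh}=J_{\rm mb}=\int_0^T\cos^2(\theta/2)\,\dd t .
\]
This value is attained by the counting controller that starts with $u=1$, reverses $u$ at every click, and uses $\beta=\frac i2\kappa u\tan(\theta/2)$. The infimum over homodyne schemes, even with adaptive phase, is strictly larger.
\end{proposition}
\begin{proof}
Let $p$ be the mean excited population under a coherent controller. Applying the Cauchy-Schwarz inequality to the pieces $\rho_u$ gives
\begin{equation}\label{eq:speed}
\dot p+\kappa^2p\leq\Omega\sum_u|(\rho_u)_{12}|\leq\Omega\sqrt{p(1-p)}.
\end{equation}
The function $\bar p=\sin^2(\theta/2)$ solves the corresponding equality and lies in $(0,1)$ for $t>0$. Comparison gives $p(t)\leq\bar p(t+\epsilon)$ for each $\epsilon>0$, so $p\leq\bar p$.

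Put $\psi_u=\cos(\theta/2)e_2-iu\sin(\theta/2)e_1$ for $u=\pm1$. The stated controller has $(\sigma+\beta)\psi_u=-\beta\psi_{-u}$. Between clicks, the state vector evolves up to a scalar with generator $-iH-\frac12\sigma^*\sigma-\bar\beta\sigma$. For a vector proportional to $e_2-iuxe_1$, this reads
\[
2\dot x=\Omega(1+x^2)-\kappa^2x\big(1+x\tan(\theta/2)\big),
\]
which is solved by $x=\tan(\theta/2)$. So the state is always $\psi_u$, and $p=\bar p$. Corollary~\ref{cor:cont} now gives the stated values.

Suppose homodyne schemes approach this value. Their filters have uniformly bounded coefficients, so the laws of $(\rho_t,\int_0^tu_s\,\dd s)$ are tight in the space of continuous paths. Since $\mathcal L(u)$ is affine in $u$ and $U$ is convex, a limit point is a consistent process with continuous pure paths and $p=\bar p$. It must give equality in the version of \eqref{eq:speed} with an expectation in place of the sum. Equality forces $\rho_{11}=\bar p$ and $\mathrm{Re}\,\rho_{12}=0$, so the state is $\psi_1$ or $\psi_{-1}$.

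By continuity, each path stays on one of these two smooth curves. The martingale part is then continuous and of finite variation, hence constant. But then $\frac{\dd}{\dd t}\tr\rho_t^2=-2\kappa^2\bar p^2<0$, contradicting purity.
\end{proof}

The optimal fidelity tends to $\Omega^2/(\Omega^2+\kappa^4)$. This is $25/26$ for the values $\Omega=5$ and $\kappa=1$ of \cite{source}. The comparison in \cite{source} was made at $\Delta=5$ and favored homodyne detection over direct counting. With an adaptive local oscillator, counting is at least as good at every detuning by Theorem~\ref{thm:qubit}, and strictly better at resonance.

Off resonance, coherent feedback can outperform every detector with the same drive set.

\begin{proposition}
Let $\Delta\neq0$, $\Omega=1$, $T=\pi$, $\ell=0$, and $m=1-\rho_{11}$. Then $J_{\rm coh}<J_{\rm mb}$ for all sufficiently small $\kappa>0$.
\end{proposition}
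\begin{proof}
Start a register qubit in $e_1$ and sample the drive $\hat u_t=e^{i\Delta t}e_1e_2^*+e^{-i\Delta t}e_2e_1^*$ on ever finer grids. In the rotating frame of the plant, the limiting Hamiltonian is $\frac12\hat u_t\otimes\hat u_t$. It carries $e_2\otimes e_1$ to a multiple of $e_1\otimes e_2$ in time $\pi$. Dissipation changes the state by $O(\kappa^2)$, so $J_{\rm coh}=O(\kappa^2)$.

For $\kappa=0$ and a classical drive, reaching $e_1$ at time $\pi$ requires equality in $\dot p\leq|\mathrm{Im}\,\rho_{12}|\leq\sqrt{p(1-p)}$, with $p=\sin^2(t/2)$. Then $\rho_{12}$ is imaginary and nonzero on $(0,\pi)$. This contradicts $\frac{\dd}{\dd t}\mathrm{Re}\,\rho_{12}=\Delta\,\mathrm{Im}\,\rho_{12}$. By weak compactness of the set of drives, all of them have infidelity at least some $\alpha>0$.

Given a plan with $\kappa>0$, let $\tilde\rho_t$ follow the same random drive with $\kappa=0$. The mean of $\tr(\tilde\rho_t\rho_t)$ is unchanged at grid times and decreases at rate at most $\kappa^2$ between them. As $\tilde\rho$ is pure, $|\rho_{11}-\tilde\rho_{11}|\leq\sqrt{1-\tr(\tilde\rho\rho)}$. Hence $J_{\rm mb}\geq\alpha-\kappa\sqrt\pi$.
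\end{proof}

\section{Conclusion}\label{sec:con}
Under Assumptions~\ref{a:data} and~\ref{a:access}, one first-order inequality determines the limits of quantum feedback. Its convex solutions on states of rank at most $r$ give the optimum with memory $r$, and its affine solutions give the optimum with coherent drives. Memory beyond dimension $n-1$ never helps a measurement-based controller, and for a qubit, local oscillators and photon counters are enough. The main question left open is how much memory an optimal detector needs when part of the output is lost.

\end{document}
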